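# The Price of First- and Second-Order Regret Bounds in Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an action set in $\mathbb R^d$ admits regret $\tilde O(\kappa\sqrt T)$ at every horizon $T$. One might expect that $T$ can be replaced by the loss $L$ of the best action, or by the variation $V$ of the losses, without changing $\kappa$. We show that both replacements can cost a polynomial factor, and we find the exponents. On one action set every algorithm suffers regret $\Omega(\kappa^{2}\sqrt L)$, and on another every algorithm suffers $\Omega(\kappa^{3/2}\sqrt V)$. Conversely, every action set admits regret $\tilde O(\kappa^{3/2}\sqrt V+\mathrm{poly}(d)T^{1/3})$, and every action set lying in a hyperplane admits $\tilde O(\kappa^2\sqrt L+d^2)$. The lower bounds hold in ranges where these additive terms are negligible.

## 1 Introduction

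In the *adversarial linear bandit problem*, a player repeatedly picks an action $a_t$ from a known set $\mathcal A\subset\mathbb R^d$ while an adversary picks a loss vector $\ell_t$. The player sees only $\langle\ell_t,a_t\rangle\in[-1,1]$ and wants to keep the *regret*
$$R_T(a^*)=\sum_{t=1}^T\langle \ell_t,a_t-a^*\rangle$$
small for every $a^*\in\mathcal A$. The best worst-case guarantee depends on the action set. It is $\tilde O(d\sqrt T)$ in general, but $\tilde O(\sqrt{dT})$ for the multi-armed bandit (MAB) and for the Euclidean ball [6]. Here $\tilde O$ hides powers of $\log(dT)$.

*First-order* bounds replace $T$ by the cumulative loss $L$ of the best action. *Second-order* bounds replace it by the quadratic variation $V$ of the loss vectors. Ito, Hirahara, Soma and Yoshida [14] obtained $\tilde O(d\sqrt L)$ and $\tilde O(d\sqrt V)$ on every action set, and proved both tight on a hypercube. They pointed out that the bounds are loose for MAB, where $\tilde O(\sqrt{dL})$ and $\tilde O(\sqrt{dV})$ are possible [4; 7].

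On both the hypercube and MAB, the data-dependent bounds have the same coefficient as the worst-case bound. Is this true on every action set? If so, the worst-case theory would determine the data-dependent theory.

### Our contributions

The answer is no for both kinds of bound, and the two have different prices.

**Table 1:** Regret on action sets with worst-case regret $\tilde O(\kappa\sqrt T)$. The bound marked † assumes that $\mathcal A$ lies in a hyperplane.

| | Upper bound | Lower bound |
|---|---|---|
| First order | $\tilde O(\kappa^2\sqrt L+d^2)$ † **[Theorem 3]** | $\Omega(\kappa^2\sqrt L)$ with $\kappa=d^{1/2}$ **[Theorems 1, 4]** |
| Second order, predictable sequence | $\tilde O(\kappa^{3/2}\sqrt V+\mathrm{poly}(d)T^{1/3})$ **[Theorem 2]** | $\Omega(\kappa^{3/2}\sqrt V)$ with $\kappa=d^{2/3}$ **[Theorems 1, 5]** |

1. **First order.** Take the $d$-armed bandit and replace one arm by a ball of radius $1/d$. The worst-case regret stays $\tilde O(\sqrt{dT})$ at every horizon, but the first-order regret becomes $\Omega(d\sqrt L)$. Up to logarithms, no action set in a hyperplane has a larger gap than this factor $d^{1/2}$.
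2. **Second order.** We construct a set with worst-case regret $\tilde O(d^{2/3}\sqrt T)$ and second-order regret $\Omega(d\sqrt V)$. When the size of the losses is known, a nonlinear estimator removes spiky noise. When the size varies from round to round, no algorithm can do so.
3. **A matching upper bound.** On any action set, we turn a worst-case guarantee into a second-order one. The coefficient grows by the type-2 constant of the loss norm, and we prove that this constant is $\tilde O(\sqrt\kappa)$. With [14], this gives the coefficient $\min\{d,\kappa^{3/2}\}\le d^{1/3}\kappa$. Up to logarithms and the additive term, the largest gap is therefore $d^{1/3}$.

The upper bounds hold against adaptive adversaries. The lower bounds use fixed loss sequences and let the player know $L$ or $V$.

## 2 Related Work

First-order bounds for MAB go back to Allenberg et al. [4]. Gerchinovitz and Lattimore [12] gave lower bounds, and Zhang [25] recently removed the logarithm from the leading term. Second-order bounds for bandits were introduced by Hazan and Kale [13], extended to predictable sequences by Rakhlin and Sridharan [20], and sharpened in [7; 14].

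The closest negative result that we know is by Wei, Luo and Agarwal [24]. They showed that in contextual bandits the horizon cannot be replaced by the prediction error, although first-order bounds are possible there [3]. In linear bandits both replacements are always possible by [14], so the question is their cost.

Shamir [22] showed that shifting the ball away from the origin makes linear bandits harder. Our examples contain shifted balls, and our lower bounds charge information to curvature as in [21; 22].

With full information, optimal regularizers can be built from martingales. This idea is due to Pisier [19] and to Srebro, Sridharan and Tewari [23]. Gatmiry, Schneider and Jegelka [11] smoothed such regularizers and approximated them by maxima of local models. Theorem 2 adapts these ideas to bandit feedback.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|v\|_G^2=v^\top Gv$, and $\mu(p)$ for the mean of a distribution $p$. The letters $c,C$ denote positive absolute constants. We use two standard lemmas.

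**Lemma 1.** *Let $0\le\Phi_1\le\Phi_2\le\cdots$, and let $x_t$ minimize $J_t(x)=\langle\sum_{s<t}g_s+m_t,x\rangle+\Phi_t(x)$. Then for every $u$,*
$$\sum_{t\le T}\langle g_t,x_t-u\rangle\le\Phi_T(u)+\sum_{t\le T}\delta_t,\qquad \delta_t=\sup_x\{\langle g_t-m_t,x_t-x\rangle-J_t(x)+J_t(x_t)\}.$$

*Proof.* Put $\phi_t=\inf_x\{\langle\sum_{s\le t}g_s,x\rangle+\Phi_t(x)\}$ and $\phi_0=0$. Then $\delta_t\ge\langle g_t,x_t\rangle+\phi_{t-1}-\phi_t$. Sum over $t$. □

Suppose that the losses depend on a hidden, uniformly random sign vector $z$. Let $\hat z_t$ be its posterior mean before round $t$. Let $\mathrm{KL}_{t,i}$ be the divergence between the laws of the feedback in round $t$, given the past and $a_t$, under $z$ and under $z$ with its $i$-th sign flipped.

**Lemma 2.** $\mathbf E[\hat z_{t,i}^2]\le\sum_{s<t}\mathbf E[\mathrm{KL}_{s,i}]$.

*Proof.* Let $H$ be the history. By Pinsker's inequality and independence, $\mathbf E[\hat z_{t,i}^2]\le2I(z_i;H)\le 2I(z_i;H\mid z_{-i})$. Now use $\mathrm{KL}(P\,\|\,\frac{P+Q}2)\le\frac12\mathrm{KL}(P\|Q)$ and the chain rule. □

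We bound KL divergences by $\chi^2$ divergences without comment. Throughout, $U$ is uniform on $[0,1]$, and $Z$ has the symmetric triangular density on $[1/4,3/4]$, which is 16-Lipschitz.

### 3.1 Adversarial Linear Bandits

We use the model of [14]. The set $\mathcal A$ is compact and spans $\mathbb R^d$, with $d\ge2$ and $T\ge3$. Define
$$\|\ell\|=\max_{a\in\mathcal A}|\langle\ell,a\rangle|,\qquad\mathcal L=\{\ell:\|\ell\|\le1\}.$$
The adversary chooses $\ell_t\in\mathcal L$ knowing the past but not $a_t$. The *worst-case regret* $\mathcal R(T)$ is the infimum over algorithms of the supremum of $\mathbf E[R_T(a^*)]$ over adversaries and $a^*$. Put
$$L_T=\min_{a\in\mathcal A}\sum_t\langle\ell_t,a\rangle,\qquad V_T=\min_{m\in\mathcal L}\sum_t\|\ell_t-m\|^2 .$$
First-order statements assume that all losses lie in $[0,1]$. We call $\mathcal A$ *flat* if it lies in a hyperplane. On a flat set, every affine function is linear.

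By the Kiefer–Wolfowitz theorem [15], there are coordinates and a finitely supported distribution $p_0$ on $\mathcal A$ with
$$\mathbf E_{p_0}[aa^\top]=I,\qquad |a|^2\le d\ \text{ on }\mathcal A,\qquad\text{and hence}\quad|\ell|\le\|\ell\|\le\sqrt d\,|\ell|.\tag{1}$$
Appendices A and B use these coordinates.

## 4 Algorithms and Regret Upper Bounds

Sections 4.1 and 4.2 construct the two action sets and bound their worst-case regret. Sections 4.3 and 4.4 give the general upper bounds.

### 4.1 Building blocks

A *base algorithm* is told a number $q_t\in(0,1]$ in each round and proposes a distribution $p_t$ on $\mathcal A$. With probability $q_t$, an action from $p_t$ is played and its loss is reported. The algorithm has *rate $\kappa$ on $\mathcal C\subseteq\mathcal A$* if, for all adaptive choices of $(q_t,\ell_t)$ and all $a^*\in\mathcal C$,
$$\mathbf E\sum_t\langle\ell_t,\mu(p_t)-a^*\rangle\le\kappa\sqrt T+\frac{\kappa}{\sqrt T}\,\mathbf E\sum_t\frac1{q_t}.$$
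The next lemma is the corralling method of [2], with a bonus as in [10].

**Lemma 3.** *If base algorithms have rate $\kappa$ on $\mathcal C_1$ and on $\mathcal C_2$, and $\mathcal A\subseteq\mathrm{conv}(\mathcal C_1\cup\mathcal C_2)$, then $\mathcal R(T)=O((\kappa+\log T)\sqrt T)$.*

*Proof.* We may assume $b=\kappa/\sqrt T\le1$. Choose $q_t=(q_{t1},q_{t2})$ by Lemma 1 on the simplex, with $m_t=0$, $\Phi(q)=-\eta^{-1}\sum_j\log(2q_j)$ and $\eta=1/(6\sqrt T)$. Follow base $j_t\sim q_t$, observe $y_t$, and set
$$g_{tj}=(y_t\mathbf 1\{j_t=j\}-2b)/q_{tj}.$$
Since $|q_{tj}g_{tj}|\le3$ and $x-\log(1+x)\le x^2$ for $x\ge-1/2$, we have $\delta_t\le18\eta$. Let $u$ put mass $1-1/(2T)$ on base $j$. Then $\Phi(u)\le\eta^{-1}\log T$, and
$$\mathbf E\langle g_t,q_t-u\rangle\ge\mathbf E\big[y_t-\langle\ell_t,\mu(p_t^j)\rangle+b/q_{tj}\big]-4b-1/T.$$
The terms $b/q_{tj}$ cancel those in the guarantee of base $j$. □

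**Lemma 4.** *A finite set $\mathcal C$ spanning $r$ dimensions has a base algorithm of rate $2\sqrt{r\log|\mathcal C|}$.*

*Proof.* Run exponential weights with least-squares estimates as in [6], dividing the estimates by $q_t$. Mix in the Kiefer–Wolfowitz design of $\mathcal C$ with weight $\gamma_t=\eta r/q_t$. The estimated losses are then at most $1/\eta$ in absolute value. The expected second-moment term and the cost of mixing are each at most $2\gamma_t$. If $\gamma_t>1/2$, skip the update, at cost at most $2<4\gamma_t$. The regret is at most $\eta^{-1}\log|\mathcal C|+4\eta r\,\mathbf E\sum_t1/q_t$. Now tune $\eta$. □

Let $E$ be a subspace with unit ball $B_E$ and orthogonal projection $P_E$. Suppose that $\mathcal A$ contains the ball $o+\gamma B_E$, where $\gamma\le1$. A *probe of size $s$* is a random action together with an estimate $g\in E$ computed from its feedback. Its mean action $\bar a$ must lie in $o+B_E$, and for all $\ell\in\mathcal L$ we require
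$$|\mathbf Eg-P_E\ell|\le1/T,\qquad\mathbf E|g|^2\le s^2.$$

> **Algorithm 1** Base algorithm for a ball, round $t$
>
> 1. Let $v_t\in B_E$ minimize $\langle\sum_{i<t}g_i,v\rangle-\eta^{-1}\log(1-|v|^2)$. Put $\alpha_t=\gamma(1-|v_t|^2)/4$.
> 2. Propose to probe with probability $\alpha_t$, and otherwise to play $o+\dfrac{\gamma v_t-\alpha_t(\bar a-o)}{1-\alpha_t}$.
> 3. Set $g_t=\gamma g/(q_t\alpha_t)$ if a probe was played, and $g_t=0$ otherwise.

**Lemma 5.** *For a suitable $\eta$, Algorithm 1 has rate $O(1+s\sqrt{\gamma\log T})$ on $o+\gamma B_E$.*

*Proof.* Since $\alpha_t\le\gamma(1-|v_t|)/2$, the point in Step 2 lies in the ball. The proposal has mean $o+\gamma v_t$. By concavity of the logarithm, the Bregman divergence of $-\log(1-|v|^2)$ at $v_t$ is at least $|v-v_t|^2/(1-|v_t|^2)$. Hence $\delta_t\le\eta(1-|v_t|^2)|g_t|^2/4$, which has conditional mean at most $\eta\gamma s^2/q_t$.

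Apply Lemma 1 to the comparator shrunk by the factor $1-1/T$. The shrinkage and the bias each cost at most 2. The regret is thus at most $\eta^{-1}\log T+\eta\gamma s^2\,\mathbf E\sum_t1/q_t+4$. □

### 4.2 Two action sets with small worst-case regret

Let $d$ be larger than an absolute constant. The first set is flat:
$$\mathcal A_1=\{e_2,\dots,e_d\}\cup\big(e_1+\tfrac1dB_E\big),\qquad E=\Big\{x:\sum_ix_i=0\Big\}.$$
For the second, put $k=\lfloor d^{2/3}\rfloor$ and $n=d-k$, and write actions as $(x,f)\in\mathbb R^n\times\mathbb R^k$. The set $\mathcal A_2$ is the union of a ball, a cube and a cone:
$$\{(e_1+v/2,\,0):|v|\le1\},\qquad\{(\pm e_1,f):f\in\{\pm1\}^k\},\qquad\{(x,f):\sqrt k\,|x|\le|f|\le\tfrac15\}.$$
The convex hull of the ball and the cube contains every $(x,f)$ with $4|x|+\|f\|_\infty\le1$, so it contains the cone. For $\ell=(\theta,\xi)$ we therefore have
$$\|\ell\|=|\theta_1|+\max\{|\theta|/2,\ \|\xi\|_1\}.\tag{2}$$

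**Theorem 1.** *For every $T$, we have $\mathcal R(T)=O(\sqrt{dT}\log(dT))$ on $\mathcal A_1$, and $\mathcal R(T)=O(d^{2/3}\sqrt T\log^4(dT))$ on $\mathcal A_2$.*

A cone action measures $\theta$ through the noise $\langle\xi,f\rangle$. A random coordinate of $\xi$ can have standard deviation about $k^{-1/2}$, but its mean absolute value is at most $1/k$. Our probe works at the smaller scale. It adds $m$ independent copies of the noise and extrapolates to $m=0$, using square nodes as in [5].

**Lemma 6.** *The ball in $\mathcal A_2$ has a probe of size $O(nk^{-1/2}\log^3(dT))$.*

*Proof.* Put $r=\lceil C\log(dT)\rceil$, $\lambda=1/(2\sqrt{knr})$, $\omega=k/(2r^2)$, and
$$c_j=2(-1)^{j+1}\binom{2r}{r+j}\Big/\binom{2r}{r}\qquad(1\le j\le r).$$
Then $|c_j|\le2$. A finite difference of order $2r$ annihilates polynomials of degree below $2r$, so
$$\sum_{j=1}^rc_jP(j^2)=P(0)\qquad\text{whenever }\deg P<r.\tag{3}$$

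Draw $j$ uniformly from $[r]$ and put $m=j^2$. Draw $u\sim N(0,mI_n)$, and let $f$ be a sum of $m$ independent uniform basis vectors of $\mathbb R^k$. Note that $|f|^2\ge m$. If $|u|^2\le4nrm$, then $\pm(\lambda u,f)/(5|f|)$ lies in the cone. Play this action with a random sign, recover $y=\lambda\langle\theta,u\rangle+\langle\xi,f\rangle$, and output
$$g=\frac{r\,c_j}{\omega\lambda}\cdot\frac um\,\sin(\omega y).$$
Otherwise play $0$ and output $0$. This happens with probability at most $2^{n/2}e^{-nr}\le e^{-r}$. The mean action is $0$.

First ignore the exceptional event. Since $\omega^2\lambda^2=k/(16nr^5)$ and $\mathbf E[1/m]\le2/r$, we have $\mathbf E|g|^2\le s^2:=128r^6n^2/k$. Gaussian integration by parts gives
$$\mathbf Eg=\theta\cdot\mathrm{Re}\sum_jc_j\psi^{j^2},\qquad\psi=e^{-\omega^2\lambda^2|\theta|^2/2}\cdot\frac1k\sum_{l=1}^ke^{\mathrm i\omega\xi_l}.$$
By (2), $|\psi-1|\le2\omega^2\lambda^2+\omega/k\le r^{-2}$. Expand $\psi^m=\sum_l\binom ml(\psi-1)^l$ and apply (3) to the terms with $l<r$. This gives
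$$\Big|\sum_jc_j\psi^{j^2}-1\Big|\le2r\sum_{l\ge r}\frac1{l!}\le\frac{4r}{r!}.$$
The exceptional event does not increase the second moment, and it changes the mean by at most $se^{-r/2}$. The total bias is at most $8r/r!+se^{-r/2}\le1/T$. □

*Proof of Theorem 1.* On $\mathcal A_1$, play a uniform $e_i$ and output $d\langle\ell,e_i\rangle P_Ee_i$. This is a probe of size $d$, so the ball has rate $O(\sqrt{d\log T})$. The other arms have rate $O(\sqrt{d\log d})$ by Lemma 4.

On $\mathcal A_2$, the ball has rate $O(d^{2/3}\log^4(dT))$ by Lemmas 5 and 6, and the cube has rate $O(k)$ by Lemma 4. In both cases apply Lemma 3. □

### 4.3 Second-order regret bound

Define the following version of the type-2 constant of the loss norm:
$$\tau=\sup\big\{\mathbf E\|G\|:\ G\sim N(0,\mathbf E[vv^\top]),\ v\text{ a random vector in }\mathcal L\big\}.$$

**Theorem 2.** *There is an absolute integer $C$ with the following property. Let $\mathcal A$ be any action set, and suppose that $\mathcal R(n)\le\kappa\sqrt n$ for $n=(dT)^C$, where $\kappa\ge1$. Then $\tau=O(\sqrt\kappa\log d)$, and some algorithm achieves*
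$$\mathbf E[R_T(a^*)]=O\Big(\kappa\big(\tau+\sqrt{\log(dT)}\big)\sqrt{\mathbf E V_T}+(d\log T)^CT^{1/3}\Big)$$
*without knowing $V_T$. In particular, the coefficient is $O(\kappa^{3/2}\log(dT))$. Given predictions $m_t\in\mathcal L$, the same bound is achievable with $\sum_t\|\ell_t-m_t\|^2$ in place of $V_T$.*

The proof is in Appendix A. We encode hard instances as martingales in the convex hull of $\mathcal A$, so that the worst-case guarantee bounds their size. The largest size attainable from each starting point then defines a regularizer.

### 4.4 First-order regret bound

**Theorem 3.** *Let $\mathcal A$ be flat, and suppose that $\mathcal R(n)\le\kappa\sqrt n$ for some $n\ge d$, where $\kappa\ge1$. Then $d=O(\kappa^2)$. Consequently, regret $\tilde O(\kappa^2\sqrt{L_T}+d^2)$ is achievable.*

Appendix B proves the first claim. The second then follows from [14, Theorem 3], which gives expected regret $\tilde O\big(d\,(\mathbf E\sum_t\langle\ell_t,a^*\rangle)^{1/2}+d^2\big)$. For an adaptive adversary, $L_T$ is to be read as this expectation.

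## 5 Lower Bounds

**Theorem 4.** *On $\mathcal A_1$, let $d^4\le L\le T/d$. For every algorithm there is a fixed sequence of losses in $[0,1]$ with $L_T\le L$ and $\max_{a^*}\mathbf E[R_T(a^*)]\ge cd\sqrt L$.*

**Theorem 5.** *On $\mathcal A_2$, let $d^{30}\le V\le T/d^{30}$ and $m=(-e_1/4,0)$. For every algorithm there is a fixed sequence in $\mathcal L$ with $\sum_t\|\ell_t-m\|^2\le V$ and $\max_{a^*}\mathbf E[R_T(a^*)]\ge cd\sqrt V$.*

Take $T$ to be a large power of $d$, with $L=T/d$ or $V=T/d^{30}$. Together with Theorem 1, this shows that the exponents $2$ and $3/2$ cannot be lowered, even with an additive term $\mathrm{poly}(d)T^{0.49}$. Theorem 5 also applies to squared path-length bounds, because $\sum_t\|\ell_t-\ell_{t-1}\|^2\le4V$.

Both proofs use the next lemma, which says that learning the hidden signs costs more than it earns.

**Lemma 7.** *Given uniform signs $z$, let the losses be i.i.d., with mean $c_0+h(a)/4-\delta\langle z,u(a)\rangle$ at action $a$, where $h\ge0$. Suppose that for all $a$ and all $y$ with $\|y\|_\infty\le1$,*
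$$\delta\langle y,u(a)\rangle\le h(a)/8+\alpha|y|^2,\qquad\sum_i\mathrm{KL}_{t,i}\le\beta h(a_t).$$
*If $8\alpha\beta T\le1$, then every algorithm has expected total loss at least $c_0T$.*

*Proof.* Put $H=\sum_t\mathbf Eh(a_t)$. Lemma 2 gives $\mathbf E|\hat z_t|^2\le\beta H$. Also $\mathbf E\langle z,u(a_t)\rangle=\mathbf E\langle\hat z_t,u(a_t)\rangle$. So the expected loss is at least $c_0T+H/8-\alpha\beta TH$. □

*Proof of Theorem 4.* Use $T_0=\lfloor dL/2\rfloor$ rounds, followed by zero losses. Put $\gamma=1/d$, and let $b$ be the unit vector along $P_Ee_1$. Define
$$h(a)=\varrho\,\big(\gamma-\langle b,a-e_1\rangle\big),\qquad u_i(a)=\frac{a_{2i}-a_{2i+1}}{\sqrt2}\quad\Big(i\le r=\big\lfloor\tfrac{d-1}2\big\rfloor\Big),$$
where $\varrho\in[1/2,1]$ makes $h=1$ on $e_2,\dots,e_d$. On all of $\mathcal A_1$ we have $0\le h\le1$ and $\|u\|_1\le1$. On the ball, $|u|^2\le4\gamma h$.

Set $\delta^2=2^{-9}(\gamma T_0)^{-1/2}$, so that $\delta/\gamma\le1/4$. In each round the loss function is
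$$a\mapsto\begin{cases}U\,h(a)&\text{with probability }1/2,\\ U&\text{with probability }\gamma,\\ Z-(\delta/\gamma)\langle z,u(a)\rangle&\text{with probability }\gamma,\\ 0&\text{otherwise.}\end{cases}$$
These functions are affine, with values in $[0,1]$. The mean is $\gamma+h/4-\delta\langle z,u\rangle$.

Flipping $z_i$ changes the feedback density on $[0,1]$ by at most $32\delta|u_i|$. This density is at least $\gamma$ for every action. It is at least $1/2$ for $e_2,\dots,e_d$, where the first case hides the third. Thus $\mathrm{KL}_{t,i}$ is at most $2^{10}\delta^2u_i^2/\gamma$ on the ball and at most $2^{11}\delta^2u_i^2$ elsewhere. So $\beta=2^{12}\delta^2$ is valid.

On the ball, $\delta|y||u|\le h/8+8\gamma\delta^2|y|^2$. Elsewhere, $\delta\langle y,u\rangle\le\delta\le h/8$. So $\alpha=8\gamma\delta^2$ is valid, and $8\alpha\beta T_0=1$.

The ball contains an action with $u=\gamma\delta z$ and $h\le\gamma\delta^2r$. By Lemma 7, the expected regret against it is at least $\frac34\gamma\delta^2rT_0\ge cd\sqrt L$.

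Finally, the action $e_1+\gamma b$ has mean loss $\gamma$, so Chernoff's bound gives $\Pr[L_T>L]\le e^{-L/6}$. Discarding this event costs at most $2T_0e^{-L/6}\le1$. Some remaining sequence therefore has the claimed regret. □

For Theorem 5, let $v$ be half of a random basis vector, chosen so that
$$N:=\mathbf E[vv^\top]=\tfrac1{12}\big((e_1e_1^\top+I_n/n)\oplus I_k/k\big).$$
By (2), $\|v\|\le1$. A Gaussian vector with covariance $N$ has norm of order $\sqrt k$. The next lemma provides noise that hides a signal as well as this Gaussian, yet has only constant norm in mean square. Its proof is in Appendix C.

**Lemma 8.** *On $\mathcal A_2$, for every $s>0$ there are distributions $\pi_\nu$, indexed by $|\nu|\le d^{-7}s$, with the following properties. A draw $\zeta\sim\pi_\nu$ satisfies*
$$\mathbf E\zeta=\nu,\qquad\|\zeta\|\le d^5s,\qquad\mathbf E\|\zeta\|^2\le60s^2.$$
*For $a\ne0$, the KL divergence between the laws of $\langle\zeta,a\rangle$ under $\pi_\nu$ and $\pi_{\nu'}$ is at most $\langle\nu-\nu',a\rangle^2/(s^2a^\top Na)$.*

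*Proof of Theorem 5.* For $a=(x,f)$ put $h(a)=3/2-x_1$ and $u(a)=(x_2,\dots,x_n)$. Then
$$|u|^2\le h,\qquad|u|^2\le48\,h\cdot a^\top Na.\tag{4}$$
Indeed, on the ball $h=(1-v_1)/2\ge|u|^2$ and $x_1\ge1/2$. On the cube, $u=0$. On the cone, $h\ge1$ and $|x|^2\le|f|^2/k$.

Set $s^2=V/(120T)$ and $\delta^2=s/(56\sqrt T)$. Let $\ell_t=m+\zeta_t$, where the $\zeta_t$ are i.i.d. from $\pi_\nu$ and $\langle\nu,a\rangle=-\delta\langle z,u(a)\rangle$. The range of $V$ ensures $|\nu|\le d^{-7}s$ and $\ell_t\in\mathcal L$.

By (4), Lemma 7 applies with $\alpha=2\delta^2$ and $\beta=192\delta^2/s^2$. The ball contains an action with $u=\delta z$ and $h\le2\delta^2(n-1)$. The expected regret against it is at least $\delta^2(n-1)T/2\ge cd\sqrt V$.

By Chernoff's bound, $\sum_t\|\zeta_t\|^2>V$ has probability at most $e^{-20T/d^{10}}$. Discard this event as before. □

## 6 Conclusion

The worst-case regret of an action set does not determine its data-dependent regret. A worst-case coefficient $\kappa$ can become $\kappa^2$ in a first-order bound and $\kappa^{3/2}$ in a second-order bound.

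Three limitations remain:

- Theorem 2 uses an inefficient algorithm and a large polynomial in its additive term. For $V\ll T^{2/3}$, we have shown only that the exponent is at least $3/2$.
- Theorem 3 covers only flat sets.
- Both examples are nonconvex, and Lemma 6 needs exact feedback. We do not settle whether such gaps occur on convex sets in this model.

## A Proof of Theorem 2

Let $K=\mathrm{conv}\,\mathcal A$, let $D=\mathrm{span}(K-K)$, and put $\epsilon=T^{-2/3}$. For the regret bound we may assume $T\ge(d\log T)^C$, since otherwise it is trivial.

### A.1 Bounding the type constant

By Carathéodory's theorem, a covariance attaining $\tau$ is a convex combination of at most $d^2$ matrices $vv^\top$ with $v\in\mathcal L$. Repeat each $v$ of weight $\lambda$ exactly $\lceil d^2\lambda\rceil$ times. This gives $v_1,\dots,v_m$ with $d^2\le m\le2d^2$, whose empirical second moment dominates half that covariance. Put
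$$\tau'=m^{-1/2}\,\mathbf E_z\max_{a\in\mathcal A}\sum_iz_i\langle v_i,a\rangle .$$
For any fixed action $a_0$, we have $\|\ell\|\le|\langle\ell,a_0\rangle|+\max_a\langle\ell,a\rangle+\max_a\langle-\ell,a\rangle$. Hence $\mathbf E\|\sum_iz_iv_i\|\le\sqrt m(1+2\tau')$. Gaussian averages exceed Rademacher averages by a factor of at most $O(\sqrt{\log m})$ [16], so $\tau=O((1+\tau')\sqrt{\log d})$. It therefore suffices to prove $\mathcal R(n)\ge c\tau'^2\sqrt{n/\log m}$.

Fix uniform signs $z$ and $\delta\le1/2$. In each round draw $i$ uniformly, a sign $\varsigma$ with mean $\delta z_i$, and independent $U_l'$ uniform on $[-1,1]$. Let
$$\ell=-\tfrac12\Big(\varsigma Uv_i+\tfrac1m\sum_lU_l'v_l\Big)\in\mathcal L,\qquad\mathbf E[\ell\mid z]=-\frac{\delta}{4m}\sum_iz_iv_i.$$

Fix an action $a$, and put $b_i=\langle v_i,a\rangle$ and $b=\max_i|b_i|$. If $b=0$, the feedback carries no information. Otherwise, by data processing, we may replace the feedback by $\varsigma Ub_i+U_1'b/m$. Let $f_{i,\varsigma}$ be its density given $(i,\varsigma)$. This density:

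- is at most $m/(2b)$ everywhere;
- is at most $2/|y|$ for $|y|\ge2b/m$;
- vanishes for $|y|>2b$.

Therefore
$$\sum_i\mathrm{KL}_{t,i}\le\int\frac{(\delta/m)^2\sum f_{i,\varsigma}^2}{(4m)^{-1}\sum f_{i,\varsigma}}\le\frac{4\delta^2}m\int\max_{i,\varsigma}f_{i,\varsigma}\le\frac{C\delta^2\log m}{m}.$$
Choose $\delta=c\tau'\sqrt{m/(n\log m)}$, which is at most $1/2$ because $\tau'\le\sqrt m$. Lemma 2 gives $\mathbf E|\hat z_t|\le\tau'/2$. The player's mean loss per round is then at least $-\delta\tau'/(8\sqrt m)$. The best action for $z$ has mean loss $-\delta\tau'/(4\sqrt m)$ on average over $z$. This proves the claim.

### A.2 Martingales give hard instances

Let $\mathcal N$ be the compact convex set of matrices $\frac12\mathbf E[vv^\top]+\frac1{2d^2}I$, where $v$ is random in $\mathcal L$. By (1), each $N\in\mathcal N$ is itself the second moment of a random vector in $\mathcal L$, and
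$$|a|^2/(2d^2)\le a^\top Na\le1\qquad(a\in\mathcal A).\tag{5}$$
For $x\in K$, let $\mathcal P(x)$ be the set of finitely supported distributions $p$ on $\mathcal A$ with $|\mu(p)-x|\le\epsilon$. With $0/0=0$, define
$$S(p,N)=\epsilon I+\mathbf E_p\big[aa^\top/a^\top Na\big].$$

Let $W=(v_1,\dots,v_k)$ be a list of $k\le d$ vectors in $D$, and write $Wz=\sum_iz_iv_i$. The *weight* $w(x,W)$ is the maximum of $w=\sum_i\beta_i$ over $N\in\mathcal N$, numbers $\beta_i\ge0$ and vectors $b_i\in\mathbb R^d$ such that
$$\langle b_i,v_j\rangle=\beta_i\mathbf 1\{i=j\},\qquad|b_i|\le\epsilon^{-1/2},\qquad\sum_i\beta_i\|b_i\|^2_{S(p,N)}\le w\ \ \text{for all }p\in\mathcal P(x).\tag{6}$$
The weight scales linearly with $W$. Moreover,
$$w(x',W)^2\ge w(x,W)^2/2\qquad\text{if }x',\,2x-x'\in K.\tag{7}$$
To see this, average any $p'\in\mathcal P(x')$ with a distribution of mean $2x-x'$. The result $p\in\mathcal P(x)$ satisfies $S(p',N)\preceq2S(p,N)$. Now divide each $b_i$ and $\beta_i$ by $\sqrt2$.

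A *tree* is a martingale in $K$ with boundedly many steps of the form $x\to x+Wz$. Here $W$ may depend on the past, and $z$ is a fresh vector of uniform signs. A step of weight $w$ earns the reward $w^2\mathbf 1\{w^2\ge\epsilon\}$.

Let $\Upsilon(x)$ be the supremum of the expected total reward over trees started at $x$, and put $M_0=\sup_K\Upsilon$. By (6), $w^2\le(d/\epsilon)\sum_i|v_i|^2$. A martingale in $K$ has expected quadratic variation at most $d$, so $M_0\le d^2/\epsilon$.

**Lemma 9.** $\sqrt{M_0}=O\big(\kappa(\tau+\sqrt{\log n})\big)$.

*Proof.* Put $s=1/(2\tau+6\sqrt{\log n})$.

*One step.* Consider a step of weight $w$ with data as in (6). Let $f(a)=\sum_i\beta_i\langle b_i,a\rangle^2/a^\top Na$. The concave envelope of $f$ on $K$ is nonnegative, and it is at most $w$ within distance $\epsilon$ of $x$. By concavity, it is at most $w(1+|y-x|/\epsilon)$ at every $y\in K$. Separating these two functions by an affine one gives $\lambda$ with
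$$f(a)\le w+\langle\lambda,a-x\rangle,\qquad|\lambda|\le w/\epsilon.\tag{8}$$

For $n'$ rounds, let the adversary play
$$\ell_t=\frac\delta2\lambda-\delta\sum_i(z_i-\hat z_{t,i})b_i+sG_t,\qquad\delta=\frac{s}{2\sqrt{n'}},$$
with independent $G_t\sim N(0,N)$. The adversary computes $\hat z_t$ from the past actions and feedback. Lemma 2 gives
$$\sum_i\beta_i\mathbf E[\hat z_{t,i}^2]\le\frac{2\delta^2}{s^2}\sum_{t'\le n'}\mathbf Ef(a_{t'})=\frac1{2n'}\sum_{t'\le n'}\mathbf Ef(a_{t'}).$$
The vector $z-\hat z_t$ has mean zero given the player's information. So the expected regret against $x+Wz$ is
$$\frac\delta2\sum_t\mathbf E\langle\lambda,a_t-x\rangle+\delta\sum_{t,i}\beta_i\big(1-\mathbf E[\hat z_{t,i}^2]\big)\ \ge\ \frac{n'\delta w}2=\frac{sw\sqrt{n'}}4,\tag{9}$$
where the inequality uses (8).

*A whole tree.* Assume $M_0>0$, and take a tree of expected reward at least $3M_0/4$. Stop it when its total reward exceeds $4M_0$. This happens with probability at most $1/4$, so the expected reward stays at least $M_0/2$. A single step earns at most $M_0$, so the total is always at most $5M_0$.

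Draw the entire path in advance, and then draw $a^*\in\mathcal A$ with mean equal to the endpoint. Give each step with positive reward $n'=\lfloor nw^2/(5M_0)\rfloor$ rounds, and fill the remaining rounds with zero losses. Later signs are independent of earlier play. Hence, during each step, the expected regret against $a^*$ equals that against $x+Wz$. Summing (9) gives regret at least $cs\sqrt{M_0n}$.

*Boundedness.* We have $n'\ge n\epsilon^2/(10d^2)$. For $C$ large, this makes the first two terms of $\ell_t$ have total norm at most $1/2$. By (5) and Gaussian concentration [16], all $\|sG_t\|$ are at most $1/2$ except with probability $n^{-3}$. Switch to zero losses at the first violation. By Cauchy–Schwarz, this changes the expected regret by $O(1)$. Thus $\kappa\sqrt n\ge cs\sqrt{M_0n}-O(1)$. □

### A.3 The regularizer

Put $M=\max\{M_0,1\}$ and $F=M_0-\Upsilon$. Attaching trees to the outcomes of one step shows that, whenever all points $x+Wz$ lie in $K$,
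$$\mathbf EF(x+Wz)-F(x)\ge\max\{0,\ w(x,W)^2-\epsilon\}.\tag{10}$$
In particular, $F$ is midpoint convex. Since $0\le F\le M$, it is convex and continuous on the relative interior $\mathrm{ri}\,K$.

Let $B$ be a $d$-self-concordant barrier for $K$ with minimum value $0$ [17]. Write $H_x=\nabla^2B(x)$ and $\|v\|_x=\|v\|_{H_x}$ on $D$. We use three standard facts [18]:

- The unit ball of $\|\cdot\|_x$ centered at $x$ lies in $K$.
- If $\|y-x\|_x=r<1$, then $(1-r)\|v\|_x\le\|v\|_y\le\|v\|_x/(1-r)$.
- Moving any point of $K$ a fraction $1/T$ toward the minimizer of $B$ gives a point where $B\le d\log T$.

Set $\lambda=M/(d\log T)$, $\rho=\lambda/(1200M)$ and $r_0=\lambda\rho^3/(Md^3)$. Then $1/r_0=(d\log T)^{O(1)}$, and our assumption on $T$ gives $2\epsilon\le\lambda r_0^2/d$.

**Lemma 10.** *There is a convex $\Psi$ on $\mathrm{ri}\,K$ with $0\le\Psi\le2M+8\lambda B$ and the following property. For each $x$ and $g\in\partial\Psi(x)$, some positive definite form $G$ on $D$ satisfies*
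$$\Psi(x+v)\ge\Psi(x)+\langle g,v\rangle+\tfrac12\|v\|_G^2\qquad\text{for }\|v\|_x\le r_0/2,\tag{11}$$
$$w(x,W)^2\le2\sum_i\|v_i\|_G^2\qquad\text{for every }W.\tag{12}$$

*Proof.* *Smoothing.* For $y\in\mathrm{ri}\,K$, let $X_y$ be a sum of three independent uniform points of the unit ball of $\|\cdot\|_y$. On $E_y=\{x:\|x-y\|_y<1/4\}$, define $F_y(x)=\mathbf EF(x+\rho X_y)$.

By convexity, $F$ is $2M$-Lipschitz in $\|\cdot\|_y$ within distance $1/2$ of $y$. Hence $F\le F_y\le F+\lambda/200$. Each averaging over a ball supplies one derivative, at the cost of a factor $d/\rho$. So $F_y$ is $C^3$, with third derivatives at most $M(d/\rho)^3$. Over distance $r_0$, its Hessian changes by at most $\lambda H_y$.

*Gluing.* Choose a locally finite set $Y\subset\mathrm{ri}\,K$ such that every $x$ has some $y\in Y$ with $\|x-y\|_y^2\le1/200$. Define
$$\psi_y(x)=F_y(x)-\lambda\|x-y\|_y^2+8\lambda B(x)+\lambda,\qquad\Psi(x)=\max_{y\in Y:\,x\in E_y}\psi_y(x).$$
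The stated range of $\Psi$ follows. Any $y$ attaining the maximum has $\|x-y\|_y\le1/10$. So $\Psi$ is locally a maximum of finitely many $C^2$ functions.

For such a $y$, put $G_y=\nabla^2F_y(x)+\lambda H_y$. If $\|x'-x\|_y\le r_0$, then $H_{x'}\succeq H_y/2$, and therefore
$$\nabla^2F_y(x')\preceq G_y\preceq\nabla^2\psi_y(x').$$
The right inequality shows that $\Psi$ is convex. It also gives (11) for $g=\nabla\psi_y(x)$ and $G=G_y$.

To prove (12) for $G_y$, scale $W$ so that $\sum_i\|v_i\|_y=r_0$. Average (10) over the centers $x+\rho X_y$ and use (7):
$$\tfrac12\sum_i\|v_i\|_{G_y}^2\ge\mathbf EF_y(x+Wz)-F_y(x)\ge\tfrac12w(x,W)^2-\epsilon .$$
Since $\sum_i\|v_i\|_{G_y}^2\ge\lambda r_0^2/d\ge2\epsilon$, this gives (12).

Finally, every subgradient of $\Psi$ at $x$ is a convex combination of the gradients $\nabla\psi_y(x)$ of the maximizing pieces. Take the same combination of the forms $G_y$. □

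### A.4 The estimator

Write $\|\cdot\|_{G,*}$ and $\|\cdot\|_{x,*}$ for the dual norms of linear functionals restricted to $D$. Put $Q=12d^3/\sqrt\epsilon$.

**Lemma 11.** *If $G$ satisfies (12) at $x$, there are a distribution $\tilde p$ on $\mathcal A$ and vectors $u_a$ with $\mathbf E_{\tilde p}[u_aa^\top]=I$ such that, for all $\ell\in\mathcal L$,*
$$|\langle\ell,\mu(\tilde p)-x\rangle|\le2\epsilon,\qquad\mathbf E_{\tilde p}\|\langle\ell,a\rangle u_a\|_{G,*}^2\le10,\qquad\|\langle\ell,a\rangle u_a\|_{x,*}\le Q/2.$$

*Proof.* For a $G$-orthonormal basis $(e_i)$ of $D$, put $\Gamma(S)=\sum_ie_i^\top S^{-1}e_i$. This does not depend on the basis.

*A fixed covariance.* Fix $N$, and let $S$ minimize $\Gamma$ over the closure of the bounded convex set $\{S(p,N):p\in\mathcal P(x)\}$. Choose the basis so that $e_i^\top S^{-1}e_j=\beta_i\mathbf 1\{i=j\}$. Put $v_i=\sqrt{\beta_i}\,e_i$ and $b_i=S^{-1}e_i/\sqrt{\beta_i}$.

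The first condition in (6) is immediate. The second holds because $\|b_i\|_S=1$. The third is the first-order optimality condition for $S$. Hence $w(x,W)\ge\Gamma(S)=\sum_i\|v_i\|_G^2$, and (12) gives $\Gamma(S)\le2$.

*All covariances.* Let $(f_j)$ be an $H_x$-orthonormal basis of $D$. Following [1], let $p^x$ be the uniform mixture of finitely supported distributions with means $x\pm f_j$. For $p\in\mathcal P(x)$, put
$$\tilde p=\tfrac12p+\tfrac{1-\epsilon}2p^x+\tfrac\epsilon2p_0,\qquad\tilde S=\mathbf E_{\tilde p}\big[aa^\top/a^\top Na\big].$$
The bound on $\mu(\tilde p)$ holds for every such $p$. By (1) and (5),
$$\tilde S\succeq\tfrac12S(p,N)\succeq\tfrac\epsilon2I,\qquad\tilde S\succeq\tfrac1{4d}f_jf_j^\top.\tag{13}$$
The Gauss–Markov theorem gives
$$\Gamma(\tilde S)=\min\Big\{\mathbf E_{\tilde p}\big[(a^\top Na)\,\|u_a\|_{G,*}^2\big]:\ \mathbf E_{\tilde p}[u_aa^\top]=I\Big\},\tag{14}$$
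with minimizer $u_a=\tilde S^{-1}a/a^\top Na$. So $\Gamma(\tilde S)$ is concave and smooth in $N$. It is also convex in $p$, and its infimum over $p$ is at most 4 for each $N$. Since $\mathcal N$ is compact, the minimax theorem [9] gives one $p$ with $\Gamma(\tilde S)\le5$ for all $N$.

Fix this $p$, a maximizing $N^*$, and the minimizer $u$ at $N^*$. For this $u$, the objective in (14) is linear in $N$ and tangent to $\Gamma(\tilde S)$ at $N^*$. By optimality of $N^*$, it is at most 5 on all of $\mathcal N$. Taking $N=\frac12\ell\ell^\top+\frac1{2d^2}I$ gives the second bound.

Finally, (13) gives $|\tilde S^{-1}f_j|^2\le8d/\epsilon$. By (5), $|\langle\ell,a\rangle\langle u_a,f_j\rangle|\le2d^2\sqrt{8d/\epsilon}$. Summing squares over $j$ gives the third bound. □

### A.5 The algorithm with predictions

Put $\Lambda=16Q/r_0$ and $A_t=Q+\sum_{s\le t}\delta_s$. Choose $x_t$ by Lemma 1, with
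$$\Phi_t=\frac{A_{t-1}}M\,\Psi+\Lambda B.$$
This is optimistic follow-the-regularized-leader [20], tuned as in [8]. The optimality condition for $x_t$ selects a subgradient of $\Psi$, and Lemma 10 supplies the corresponding form $G_t$. Draw $a_t$ from the distribution in Lemma 11 and set
$$g_t=m_t+\langle\ell_t-m_t,a_t\rangle u_{a_t}.$$
This estimate is unbiased. For $\|v\|_{x_t}\le r_0/2$, (11) and the barrier facts give
$$J_t(x_t+v)-J_t(x_t)\ge\frac{A_{t-1}}{2M}\|v\|_{G_t}^2+\frac\Lambda8\|v\|_{x_t}^2.$$
Since $\|g_t-m_t\|_{x_t,*}\le Q$, the concave function defining $\delta_t$ is nonpositive on the sphere $\|v\|_{x_t}=r_0/2$. It vanishes at $v=0$, so its supremum is attained inside the sphere. Therefore
$$0\le\delta_t\le\min\Big\{Q,\ \frac{M}{2A_{t-1}}\|g_t-m_t\|^2_{G_t,*}\Big\}.$$
It follows that $A_t^2-A_{t-1}^2\le3A_{t-1}\delta_t\le\frac32M\|g_t-m_t\|_{G_t,*}^2$. With $\mathcal E=\mathbf E\sum_t\|\ell_t-m_t\|^2$, Lemma 11 gives $\mathbf EA_T\le Q+\sqrt{15M\mathcal E}$.

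Apply Lemma 1 to $a^*$ moved a fraction $1/T$ toward the minimizer of $B$. At that point $\Psi\le10M$. Hence
$$\mathbf E[R_T(a^*)]\le11\,\mathbf EA_T+\Lambda d\log T+2\epsilon T+2=O\big(\sqrt{M\mathcal E}+(d\log T)^CT^{1/3}\big).\tag{15}$$
With Lemma 9, this proves the statement for predictions.

### A.6 Learning the predictions

We use occasional exploration, in the spirit of [13]. Put $J=16d^2(1+\log T)$. In round $t$, with probability $\gamma_t=\min\{1,J/t\}$, play $a_t\sim p_0$ and present the algorithm of A.5 with a zero loss and a zero prediction. These rounds cost $O(J\log T)$ in total.

Let $I_t$ indicate such a round, and put
$$\tilde\ell_t=m_t+\frac{I_t}{\gamma_t}\langle\ell_t-m_t,a_t\rangle a_t .$$
Take $m_1=0$, and let $m_{t+1}$ be a $\|\cdot\|$-nearest point of $\mathcal L$ to $\frac1t\sum_{s\le t}\tilde\ell_s$. If $m^*$ attains $V_T$, then
$$\|m_{t+1}-m^*\|\le\frac2t\sum_{s\le t}\|\ell_s-m^*\|+2\sqrt d\,|Y_t|,\qquad Y_t=\frac1t\sum_{s\le t}(\tilde\ell_s-\ell_s).$$
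By (1), the summands of $Y_t$ are martingale differences, and
$$\mathbf E|Y_t|^2\le\frac d{t^2}\sum_{s\le t}\Big(1+\frac sJ\Big)\mathbf E\|\ell_s-m_s\|^2\le\frac{d}{t}\Big(4+\frac{\mathcal E}J\Big).$$
Hardy's inequality states that $\sum_t(\frac1t\sum_{s\le t}x_s)^2\le4\sum_tx_t^2$. Combining it with Minkowski's inequality gives
$$\sqrt{\mathcal E}\le5\sqrt{\mathbf EV_T}+1+4d\sqrt{1+\log T}+\tfrac12\sqrt{\mathcal E}.$$
Substitute this into (15). The extra term $O(\sqrt M\,d\sqrt{\log T})$ is absorbed, because $\sqrt M\le dT^{1/3}$. □

## B Proof of Theorem 3

We may assume $d\ge16$. Draw $a^*\sim p_0$. By (1), $|a^*|^2=d$ almost surely. Put $\delta=\sqrt{d/n}/32$. In each round, with equal probabilities, let the loss function be the constant $U$ or the function $a\mapsto Z-\delta\langle a^*,a\rangle/d$.

Compare this game with the one in which $\delta=0$. The one-round divergence at $a$ is at most $128\delta^2\langle a^*,a\rangle^2/d^2$. Its average over $a^*$ is at most $128\delta^2/d$. Apply the chain rule under the game with $\delta=0$, where the actions are independent of $a^*$. By Pinsker's inequality, the average total variation distance between the two games is at most $1/4$.

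When $\delta=0$, we have $\mathbf E\langle a^*,a_t\rangle/d\le d^{-1/2}\le1/4$. In the actual game this expectation is therefore at most $3/4$. So $\mathcal R(n)\ge\delta n/8=\sqrt{dn}/256$, which gives $d=O(\kappa^2)$. □

## C Proof of Lemma 8

We use $N\succeq I/(12d)$, $\mathrm{tr}\,N\le1$, $|v|\le1$ and $\|\cdot\|\le\sqrt d\,|\cdot|$. Put $R=4d$. Let $t$ have density $c_1t^{-3}$ on $[1,R^3]$, where $c_1\in[2,3]$, and put $\Lambda=c_1\log R$. Let $G=\sqrt d\,N^{1/2}\omega$, with $\omega$ uniform on the unit sphere. Define
$$X=\begin{cases}tG&\text{with probability }1/d,\\ \pm tv\ \text{ (uniform sign)}&\text{otherwise.}\end{cases}$$
Then $\|X\|\le dR^3$. Since $\mathbf Et^2=3\Lambda$ and $\mathbf E\|G\|^2\le d$, we also have $\mathbf E\|X\|^2\le6\Lambda$.

*The tilt.* Let $\mathcal H$ be the event that the first case occurs and $t\in[R,R^2]$. Put
$$Y=\frac d\Lambda N^{-1}X\,\mathbf 1_{\mathcal H}.$$
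Then $\mathbf EY=0$, $\mathbf E[XY^\top]=I$ and $|Y|\le d^6$. For $|\nu|\le d^{-6}/2$, reweight the probability space by $1+\langle\nu,Y\rangle\ge1/2$. Under the new measure, $X$ has mean $\nu$. By symmetry, the law of $\|X\|$ is unchanged.

*The frequent case hides the rare one.* Work under the original measure. Fix $a\ne0$, and put $y=\langle X,a\rangle$ and $\sigma^2=a^\top Na$. The event $\mathcal H$ contributes at most $c_1\sigma^2/(d|y|^3)$ to the density of $|y|$, and it contributes only where $|y|\le R^2\sqrt d\,\sigma$. If also $|y|\ge|a|$, the second case contributes
$$\frac{(1-1/d)\,c_1}{|y|^3}\,\mathbf E\Big[\langle v,a\rangle^2\,\mathbf 1\big\{|y|/R^3\le|\langle v,a\rangle|\le|y|\big\}\Big]\ge\frac{(1-1/d)\,c_1}{|y|^3}\Big(\sigma^2-\frac{d\sigma^2}{R^2}\Big)\ge\frac{c_1\sigma^2}{4|y|^3}.$$
So $\Pr[\mathcal H\mid y]\le4/d$ whenever $|y|\ge|a|$. We also have
$$\mathbf E[y^2\mathbf 1_{\mathcal H}]=\frac{\Lambda\sigma^2}d,\qquad|a|^2\le12d\sigma^2,\qquad\Pr[\mathcal H]\le\frac{c_1}{2dR^2}.$$
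Therefore
$$\mathbf E\big[y^2\Pr[\mathcal H\mid y]^2\big]\le\frac4d\,\mathbf E[y^2\mathbf 1_{\mathcal H}]+|a|^2\Pr[\mathcal H]\le\frac{5\Lambda\sigma^2}{d^2}.$$

*The divergence.* Rotational symmetry of $\omega$ gives $\mathbf E[X\mid y,\mathcal H]=Na\,y/\sigma^2$. Hence
$$\mathbf E[Y\mid y]=\frac{d\,y\Pr[\mathcal H\mid y]}{\Lambda\sigma^2}\,a.$$
The $\chi^2$ divergence between the laws of $y$ for $\nu$ and $\nu'$ is thus at most
$$2\,\mathbf E\big[\langle\nu-\nu',\mathbf E[Y\mid y]\rangle^2\big]\le\frac{10\langle\nu-\nu',a\rangle^2}{\Lambda\sigma^2}.$$
Finally, let $\zeta=s\sqrt{10/\Lambda}\,X$, and index its laws by their means. For large $d$, all the stated bounds follow. □
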